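\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dft}{\operatorname{def}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{A Note on How Often the Error Bounds for Maximal Volume Approximations Are Attained}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Chebyshev error of a maximal volume skeleton approximation of rank $r$ is at most $(r+1)\sigma_{r+1}$, and for each $r$ the factor is best possible. It is determined here at how many ranks one and the same matrix can have a large factor. For $0<\theta<1$, the largest possible proportion of ranks $r<n$ with error at least $r^\theta\sigma_{r+1}$ tends to $1/(1+\theta)$. This limit is attained by symmetric positive definite matrices. In particular, the factor can be $r^{1-o(1)}$ at half of all ranks, and at no larger proportion.

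For singular values of order $k^{-s}$, de Hoog and Hegland reduced the factor to $O(\sqrt r)$. In this class the largest proportion is shown to tend to $1/(1+2\theta)$ for $0<\theta<1/2$, whatever the value of $s$. The upper bounds follow from an extension of their harmonic mean bound to products of errors at consecutive ranks.
\end{abstract}

\section{Introduction}

Let $M$ be a real matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Truncating its singular value decomposition after $r$ terms changes no entry by more than $\sigma_{r+1}$. This makes $\sigma_{r+1}$ the usual benchmark for approximations of rank $r$ in the Chebyshev norm $\|M\|_C=\max_{i,j}|M_{i,j}|$. We compare it with the error of an approximation built from $r$ rows and $r$ columns.

\begin{definition}[Maximal volume approximation]
Let $0\le r<\rank M$, and let $v_r$ be the largest modulus of a minor of $M$ of order $r$, with $v_0=1$. If $|I|=|J|=r$ and $|\det M_{I,J}|=v_r$, then
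\[\widehat M^{(r)}=M_{:,J}\,M_{I,J}^{-1}\,M_{I,:}\qquad(\widehat M^{(0)}=0)\]
is a \emph{maximal volume skeleton approximation}. Its \emph{error} and \emph{error factor} are
\[\varepsilon_r=\|M-\widehat M^{(r)}\|_C,\qquad \kappa_r=\varepsilon_r/\sigma_{r+1}.\]
\end{definition}

If several submatrices have maximal volume, any of them may be used. All bounds and examples below hold for every choice. The classical estimate is the following.

\begin{theorem}[Goreinov--Tyrtyshnikov \cite{GT}]\label{thm:GT}
One has $\kappa_r\le r+1$.
\end{theorem}

De Hoog and Hegland sharpened it by means of a harmonic mean. For square submatrices their result reads as follows; another proof is in \cite{ALS}.

\begin{theorem}[de Hoog--Hegland \cite{HH}]\label{thm:HH}
One has $\varepsilon_r\le (r+1)(\sigma_1^{-2}+\cdots+\sigma_{r+1}^{-2})^{-1/2}$.
\end{theorem}

Their main application is to slowly decaying singular values,
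\begin{equation}\label{decay}
C_1k^{-s}\le\sigma_k\le C_2k^{-s}\qquad\text{for all }k,
\end{equation}
where $s>0$ and $0<C_1<C_2$. Here Theorem~\ref{thm:HH} gives $\kappa_r=O(\sqrt r)$. The factor becomes bounded if $M$ is also positive definite, or if additional rows or columns are used \cite{HH,OZ}. Ullrich \cite{U} has recently obtained versions in terms of Hilbert numbers, together with examples of sharpness.

These results concern one rank at a time, and their extremal matrices depend on that rank. Consider $M=\Id-(1-\tau)\mathbf 1\mathbf 1^T/n\in\R^{n\times n}$ with $0<\tau<1$. Its factor $\kappa_{n-1}=n/(1+(n-1)\tau)$ tends to $n$ as $\tau\to0$, but $\kappa_r\le1$ at every other rank. Since a rate of convergence refers to a fixed matrix and a growing rank, it is natural to ask \emph{at how many ranks a single matrix can come close to these bounds}. For $\rank M\ge n$ and $\theta>0$ we therefore study
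\[d_n(M,\theta)=\frac1n\,\#\{\,1\le r<n:\ \kappa_r\ge r^\theta\,\}.\]

The closest earlier work appears to be the analysis of greedy methods through products of successive errors, by DeVore, Petrova and Wojtaszczyk \cite{DPW} for reduced bases and by Gilles \cite{G} for pivoted QR and LU. We borrow the idea of multiplying the errors. By itself it shows only that some rank is good, because one very small error can compensate for many large ones. We have not found a study of the number of bad ranks.

In the following sections we prove that
\[
\lim_{n\to\infty}\ \sup_M\ d_n(M,\theta)=
\begin{cases}
1/(1+\theta)&\text{over all matrices, for }0<\theta<1,\\
1/(1+2\theta)&\text{over the matrices satisfying \eqref{decay}, for }0<\theta<1/2.
\end{cases}
\]
The upper bounds are short and are given in Section~2. Most of the work lies in the matching examples of Sections~3 and~4. These use the fact that maximal volume submatrices need not be nested: we force them to consist essentially of large blocks, which are switched on and off like the digits of a binary counter as the rank grows.

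\section{Bounds for Consecutive Ranks}

Let $E_t$ denote the elementary symmetric polynomial of degree $t$. For $t=1$ the next two bounds reduce to Theorems~\ref{thm:HH} and~\ref{thm:GT}. The maximum in the second one limits how much a small error can compensate.

\begin{theorem}\label{thm:prod}
Let $1\le t\le n\le\rank M$. Then
\[
\prod_{r=n-t}^{n-1}\varepsilon_r\le\binom nt E_t(\sigma_1^{-2},\dots,\sigma_n^{-2})^{-1/2}
\qquad\text{and}\qquad
\prod_{r=n-t}^{n-1}\max\Big\{\kappa_r,\frac1n\Big\}\le\binom nt .
\]
\end{theorem}
\begin{proof}
The error vanishes in the selected rows and columns. By Schur's formula its other entries satisfy
\begin{equation}\label{schur}
|(M-\widehat M^{(r)})_{i,j}|=|\det M_{I\cup\{i\},J\cup\{j\}}|\,/\,|\det M_{I,J}|,
\end{equation}
so $\varepsilon_r\le v_{r+1}/v_r$. Let $Z$ be a maximal volume submatrix of order $n$, with singular values $z_1\ge\dots\ge z_n$. By interlacing, $z_k\le\sigma_k$. The squares of the $\binom nt^2$ minors of $Z$ of order $n-t$ add up to $E_{n-t}(z_1^2,\dots,z_n^2)=v_n^2E_t(z_1^{-2},\dots,z_n^{-2})$, and each is at most $v_{n-t}^2$. Hence
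\begin{equation}\label{prodZ}
\prod_{r=n-t}^{n-1}\varepsilon_r\le\frac{v_n}{v_{n-t}}\le\binom ntE_t(z_1^{-2},\dots,z_n^{-2})^{-1/2}\le\binom nt z_{n-t+1}\cdots z_n,
\end{equation}
and the first bound follows. The restriction of $\widehat M^{(r)}$ to the rows and columns of $Z$ has rank at most $r$. The Eckart--Young theorem therefore gives
\begin{equation}\label{tail}
z_{r+1}^2+\cdots+z_n^2\le n^2\varepsilon_r^2 .
\end{equation}
Thus $\varepsilon_r/z_{r+1}\ge\max\{\kappa_r,1/n\}$, and \eqref{prodZ} yields the second bound.
\end{proof}

\begin{corollary}\label{cor:gen}
If $2\le n\le\rank M$ and $\theta>0$, then
\[d_n(M,\theta)\le\frac{1+\theta/\log n}{1+\theta}.\]
\end{corollary}
\begin{proof}
Let $m=nd_n(M,\theta)$. The second bound with $t=n$ gives $(m!)^\theta\le n^{n-m}$. Insert $m!\ge n^me^{-n}$ and take logarithms.
\end{proof}

\begin{corollary}\label{cor:slow}
If $\rank M\ge n$ and \eqref{decay} holds, then
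\[d_n(M,\theta)\le\frac1{1+2\theta}+O\Big(\frac{\log\log n}{\log n}\Big),\]
with a constant depending only on $\theta$, $s$ and $C_2/C_1$.
\end{corollary}
\begin{proof}
Call the ranks counted by $d_n$ bad, and put $j=\lceil n/\log n\rceil$. We may assume that there are more than $j$ bad ranks. Let $n'-1$ be the largest, and take $Z$ of order $n'$ in the proof of Theorem~\ref{thm:prod}. By \eqref{prodZ} with $t=1$ and by \eqref{tail},
\[\sigma_n\le\sigma_{n'}\le\varepsilon_{n'-1}\le nz_{n'}\le n^2\varepsilon_r\qquad(r<n').\]
For $r<n'-j$, \eqref{tail} also gives $z_{r+j+1}\le\min\{\sigma_{r+1},\,n\varepsilon_r/\sqrt j\}$. Apply \eqref{prodZ} with $t=n'$, and bound $z_1,\dots,z_j$ by $\sigma_1$. This gives
\[
\prod_{r=0}^{n'-j-1}\max\Big\{\kappa_r,\frac{\sqrt j}n\Big\}
\le\prod_{r=n'-j}^{n'-1}\frac{\sigma_1}{\varepsilon_r}
\le\Big(\frac{C_2}{C_1}n^{s+2}\Big)^j=e^{O(n)}.
\]
If $m$ bad ranks occur on the left, then $(m!)^\theta(n\log n)^{-(n-m)/2}\le e^{O(n)}$. Hence $(1+2\theta)m\log n\le n\log n+O(n\log\log n)$. The total number of bad ranks is at most $m+j$.
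\end{proof}

\section{The Case of Slow Decay}

\begin{theorem}\label{thm:slow}
Let $s>0$, $0<C_1<C_2$ and $0<\theta<1/2$. With the supremum taken over all matrices of rank at least $n$ which satisfy \eqref{decay},
\[\lim_{n\to\infty}\sup_Md_n(M,\theta)=\frac1{1+2\theta}.\]
\end{theorem}

The proof needs three lemmas, which will be used again in Section~4. Fix $0<\alpha<1/2$ and an integer $q\ge2$. Throughout, $n$ is sufficiently large. Let $D$ be the largest integer with $qD^22^D\le n$, and put
\[h=q2^D,\qquad K=\lceil n/h\rceil,\qquad\eta=h^{-\alpha},\qquad\beta=\alpha/5,\qquad\Delta=h^{1-2\beta}.\]
We write $x\lesssim y$, or $y\gtrsim x$, if $x\le y(\log h)^c$ with $c$ depending only on the fixed parameters. Thus $D,K\lesssim1$, $n\lesssim h$ and $Dh=o(n)$. The bad ranks of both examples will be
\[
\mathcal R=\Big\{\,3Dh\le r<n:\ q\text{ divides }r+l\text{ for some integer }1\le l<\frac q{1+2\alpha}\Big\}.
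\]
For $r\in\mathcal R$, the letter $l$ always denotes this integer. Note that $r+l\le Kh$ and
\begin{equation}\label{share}
\frac{|\mathcal R|}n\ge\frac1{1+2\alpha}-\frac1q-o(1).
\end{equation}

Suppose that $\{1,\dots,N\}$, with $N\lesssim h$, is partitioned into \emph{blocks} $B$ of size at least $h$. The number of blocks is then $b\lesssim1$. Let $O_B$ be independent Haar distributed orthogonal matrices of orders $|B|$, and define $G_B$ by
\begin{equation}\label{defG}
G_B^{-1}=\lambda_B^{-1}(O_B^T+\eta\,\Id),\qquad\lambda_B=|\det(O_B^T+\eta\,\Id)|^{1/|B|}\in[1-\eta,1+\eta].
\end{equation}
Then $|\det G_B|=1$ and $G_B=\lambda_B\sum_{j\ge1}(-\eta)^{j-1}O_B^j$. The block diagonal matrices $O=\bigoplus O_B$ and $G=\bigoplus G_B$ satisfy $\|G-O\|_2\le3\eta$.

The first lemma shows that $G_B$ has entries of size about $h^{-1/2}$, although $G_B^{-1}$ has diagonal entries of size $\eta$. This asymmetry is what allows more than half of the ranks to be bad.

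\begin{lemma}\label{lem:flat}
For fixed unit vectors $x,y$ one has $|x^TO_By|\lesssim h^{-1/2}$ and $|x^TG_By|\lesssim h^{-1/2}$, except with a probability which decays faster than every power of $h$.
\end{lemma}
\begin{proof}
The terms with $j-1\ge1/\alpha$ in the series for $G_B$ contribute $O(1/h)$. It thus suffices to bound $x^TO_B^jy$ for a fixed $j\ge1$. Put $y_1=y$. After revealing $O_By_1,\dots,O_By_i$, choose a unit vector $y_{i+1}$ orthogonal to $y_1,\dots,y_i$ such that $O_By_i$ lies in the span of $y_1,\dots,y_{i+1}$. Then $O_B^jy$ is a unit vector in the span of the orthonormal vectors $O_By_1,\dots,O_By_j$. Given its predecessors, each of these is uniform on the unit sphere of a subspace of dimension at least $h-j$. By the standard tail bound on the sphere, $|x^TO_By_i|\le h^{-1/2}\log h$ except with probability $2\exp(-c\log^2h)$, for some $c>0$.
\end{proof}

The second lemma will exclude submatrices which are far from being unions of blocks. A matrix is \emph{totally unimodular} if all its minors are $0$ or $\pm1$. Its \emph{defect}, written $\dft$, is the sum of the dimensions of its left and right null spaces.

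\begin{lemma}\label{lem:minor}
Let $W\in\R^{N\times N'}$ be totally unimodular, with $N'\le N$ and $\|W\|_2\lesssim1$. There is a number $\Omega\lesssim h^{1-\alpha/2}$ such that, with probability tending to one, all row sets $I$ and column sets $L$ of equal size satisfy
\[\big(\det (GW)_{I,L}\big)^2\le e^{\Omega}\;\E_J\exp(-\dft W_{J,L}).\]
Here the random set $J$ contains each element of each block $B$ independently with probability $|I\cap B|/|B|$.
\end{lemma}
\begin{proof}
Let $\Pi$ be a uniformly random permutation matrix which preserves the blocks. Fix $I,L$ of size $r$, and put
\[X=(\det(OW)_{I,L})^2,\qquad\mu=\E(\det(\Pi W)_{I,L})^2.\]
We first show that, for every integer $p\ge1$,
\begin{equation}\label{moment}
\E X^p\le\mu^p\exp\big(p^2b(1+\log N)\big).
\end{equation}
Let $\xi\in\bigwedge^r\R^N$ have the coordinate $\det W_{I',L}$ at each set $I'$ with $|I'\cap B|=|I\cap B|$ for all $B$, and zero elsewhere. Then $\|\xi\|^2=\mu\prod_B\binom{|B|}{|I\cap B|}$. By the Cauchy--Binet formula, $\pm\sqrt X$ is obtained from $\xi$ by successively taking the interior products $\iota_w$ with the rows $w$ of $O$ indexed by $I$.

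Consider one step, and condition on the earlier ones. Let $\xi'\ne0$ be the current multivector and let the next row belong to $B$. Suppose that $a$ rows of $B$ have been used, and put $m=|I\cap B|-a$ and $\nu=|B|-a$. The quadratic form $w\mapsto\|\iota_w\xi'\|^2/\|\xi'\|^2$ on $\R^B$ has its eigenvalues in $[0,1]$, because $\|\iota_w\|\le\|w\|$; this is the Pauli bound for fermionic density matrices \cite{C}. Its trace is $m$, because each nonzero coordinate of $\xi'$ has $m$ indices in $B$. It vanishes on the $a$ rows already used. On their orthogonal complement it is therefore a convex combination of orthogonal projections of rank $m$. The next row is uniform on the unit sphere of this $\nu$-dimensional space. By convexity and the moments of the beta distribution,
\[
\E\,\frac{\|\iota_w\xi'\|^{2p}}{\|\xi'\|^{2p}}\le\prod_{i=0}^{p-1}\frac{m+2i}{\nu+2i}\le\Big(\frac m\nu\Big)^pe^{p^2/m}.
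\]
Over all steps, the ratios $m/\nu$ multiply to $\prod_B\binom{|B|}{|I\cap B|}^{-1}$, and the numbers $1/m$ add up to at most $b(1+\log N)$. This proves \eqref{moment}.

Take $p=\lceil\sqrt N\rceil$ and $\log\Lambda=p\,(b(1+\log N)+2)\lesssim\sqrt h$. By Markov's inequality, $X>\Lambda\mu$ has probability at most $e^{-2N}$. There are at most $4^N$ pairs $(I,L)$. With probability tending to one, $X\le\Lambda\mu$ thus holds for all of them, and we assume this from now on.

Put $A=(OW)_{I,L}$ and $\delta=3\eta\|W\|_2$. The perturbation bound for singular values and the inequality $(x+\delta)^2\le(1+\delta)(x^2+\delta)$ give
\[(\det(GW)_{I,L})^2\le(1+\delta)^N\det(AA^T+\delta\,\Id).\]
The last determinant is $\sum_j\delta^jS_{r-j}(A)$, where $S_k$ is the sum of the squared minors of order $k$. It is therefore at most $\Lambda$ times the mean of the same expression for $A'=(\Pi W)_{I,L}$. If $A'$ has rank $r-c$, then total unimodularity gives
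\[
\sum_j\delta^jS_{r-j}(A')\le\sum_{j\ge c}\delta^j\binom rj^2\le e^{-2c}(1+e\sqrt\delta)^{2N},
\qquad 2c=\dft A'.
\]
Finally, the rows selected by $\Pi$ are distributed as $J$ conditioned on $|J\cap B|=|I\cap B|$ for all $B$. This event has probability at least $(N+1)^{-b}$, since an integer mean of a binomial distribution is also a mode. So we may take $e^\Omega=\Lambda(1+\delta)^N(1+e\sqrt\delta)^{2N}(N+1)^b$.
\end{proof}

A binomial variable $Y$ satisfies $\E e^{-Y}\le e^{-\E Y/2}$. As $2\beta<\alpha/2$, the conclusion of Lemma~\ref{lem:minor} implies
\begin{equation}\label{far}
|\det(GW)_{I,L}|\le h^{-q}\quad\text{whenever $\dft W_{J,L}\ge Y$ for a binomial $Y$ with $\E Y\gtrsim\Delta$.}
\end{equation}
The third lemma will compare the remaining submatrices with one of volume about $\eta^l$. Note that $h^{-q}=o(\eta^l)$.

\begin{lemma}\label{lem:count}
Let $0<\phi\lesssim h^{-1/2}$, $0<\psi\lesssim\eta$ and $1\le l<q/(1+2\alpha)$. For integers $m,l'\ge0$ with $m+l'\lesssim\Delta$, put
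\[\Phi(m,l')=\big(\phi\sqrt{m+l'}\big)^m\big(\psi+\phi\sqrt{m+l'}\big)^{l'},\qquad\Phi(0,0)=1.\]
Then $\Phi(m,l')\le1$. If $l'\ge l$ or $m\ge q-l$, and if $(m,l')\ne(0,l)$, then $\Phi(m,l')=o(\eta^l)$ uniformly.
\end{lemma}
\begin{proof}
Both bases are at most $h^{-\beta/2}$. This proves the first claim, and it gives $\Phi\le h^{-q}$ if $m+l'>2q/\beta$. For the finitely many other pairs, $\Phi\lesssim h^{-m/2-\alpha l'}$. Since $q-l>2\alpha l$, the assumptions imply $m/2+\alpha l'>\alpha l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
The upper bound is Corollary~\ref{cor:slow}. For the lower bound let $\theta<\alpha<1/2$. We first study $G$ itself and then adjust the singular values.

Take $K$ blocks of size $h$, and one block of size $h+q2^{i-1}$ for each $i=1,\dots,D$. Every multiple $k$ of $q$ in $[Dh,Kh]$ is the size of a union of blocks. Indeed, the binary digits of $(k\bmod h)/q$ select at most $D$ of the larger blocks, and blocks of size $h$ supply the rest.

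Fix a realisation for which \eqref{far} holds with $W=\Id$, and for which the entries of $G$ and $2O$ are at most $\phi\lesssim h^{-1/2}$ in modulus. It exists by Lemmas~\ref{lem:flat} and~\ref{lem:minor}. Consider a minor of $G_B$ of order $a$, and put $a'=|B|-a$. Its modulus is at most
\begin{itemize}
\item $(\phi\sqrt a)^a$, by Hadamard's inequality;
\item $(2\eta+\phi\sqrt{a'})^{a'}$, by \eqref{defG}, since by Jacobi's identity it equals a minor of $G_B^{-1}$ of order $a'$ up to sign;
\item $h^{-q}$ if $a,a'>\Delta$, by \eqref{far}, since $\dft\Id_{J,L}\ge|J\setminus L|$, which is binomial with mean $aa'/(a+a')\ge\Delta/2$.
\end{itemize}

Let $r\in\mathcal R$. A nonzero minor of $G$ of order $r$ is, up to sign, a product of minors of the $G_B$. Call a block nearly empty if $a\le\Delta$ and nearly full if $a'\le\Delta$. Let $m$ be the sum of $a$ over the nearly empty blocks, and let $l'$ be the sum of $a'$ over the nearly full ones. Together these blocks contribute at most $\Phi(m,l')\le1$, with $\psi=2\eta$. If there is any other block, the minor is at most $h^{-q}$. Otherwise $l'-m\equiv l\pmod q$, so that $l'\ge l$ or $m\ge q-l$. By Lemma~\ref{lem:count}, the minor is then $o(\eta^l)$ unless $(m,l')=(0,l)$.

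On the other hand, take a union of blocks of size $r+l$ and delete $l$ indices from one block. By \eqref{defG} and Jacobi's identity, the resulting principal minor has modulus $(1+o(1))\eta^l$. Hence every maximal volume submatrix has $(m,l')=(0,l)$, and some block has $1\le a'\le l$. The error in the omitted rows and columns of this block is a Schur complement, which is the inverse of a submatrix of $G_B^{-1}$ of order $a'$. That submatrix has entries of modulus at most $2\eta$, so its inverse has an entry of modulus at least $1/(2a'\eta)$. Thus
\begin{equation}\label{errG}
\varepsilon_r(G)\ge h^\alpha/(2q)\qquad(r\in\mathcal R).
\end{equation}

Now put $C=\sqrt{C_1C_2}$ and $c=C(DN)^{-s}$. Let $F$ be an orthogonal Sylvester--Hadamard matrix of order $N''\ge DN$. Let $\Sigma$ be diagonal, with entries $Ck^{-s}$ for $1\le k\le N+N''$, $k\notin(DN,DN+N]$, and set
\[M=cG\oplus F\Sigma .\]
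The $N$ singular values of $cG$ and the $N$ omitted numbers $Ck^{-s}$ are all $(1+o(1))c$. Hence $M$ satisfies \eqref{decay}. The entries of $F\Sigma$ are at most $C/\sqrt{N''}$ in modulus. For $N''$ large enough, every maximal volume submatrix of order less than $n$ therefore lies in $cG$. For $r\in\mathcal R$ we have $\sigma_{r+1}(M)\le C_2h^{-s}\lesssim c$. So \eqref{errG} gives $\kappa_r(M)\gtrsim h^\alpha$, and in particular $\kappa_r(M)\ge n^\theta$. The theorem follows from \eqref{share} on letting first $n\to\infty$, and then $q\to\infty$ and $\alpha\downarrow\theta$.
\end{proof}

\section{The General and the Positive Definite Case}

\begin{theorem}\label{thm:gen}
Let $0<\theta<1$. Then
\[\lim_{n\to\infty}\sup_Md_n(M,\theta)=\frac1{1+\theta}.\]
The supremum may be taken over all matrices of rank at least $n$, over the symmetric positive definite ones among them, or over the positive semidefinite matrices of rank $n$. Each of these classes contains a matrix with $\kappa_r\ge n^\theta$ for all but $o(n)$ of the odd ranks $r<n$.
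\end{theorem}

By Theorem~\ref{thm:HH}, factors close to $r$ require rapid decay. We shall use $M=U\diag(\tau,\tau^2,\dots)U^T$ with $\tau$ small. The selection at rank $r$ is then decided by the columns $[r]=\{1,\dots,r\}$ of $U$. These column sets are nested, so the columns can no longer be switched in blocks. Instead we switch between shifted copies of the rows.

We keep the parameters of Section~3 and construct a matrix $W$ whose rows are divided into blocks. Its columns are $n_0$ \emph{check columns}, specified below, followed by $K$ \emph{layers} of $h$ columns each. Let $f_{t,j}$ be the unit row vector of column $j$ in layer $t$, with $f_{t,j}=0$ if $j\notin[h]$. For each $t=D+2,\dots,K$ there are
\begin{itemize}
\item a block $B_t$ with the rows $f_{t',j}$, for $1\le t'\le t-D-1$ and $j\in[h]$;
\item for $i\in[D]$ and $g\in\{0,q2^{i-1}\}$, a block $B_{t,i,g}$ with the $h+g$ rows
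\[f_{t-i,j}-f_{t-i+1,j+g},\qquad 1-g\le j\le h.\]
\end{itemize}
The following sets of blocks are called \emph{groups}: the set of all $B_t$ and, for each $t$ and $i$, the set
\[\{B_{t,i,0},\,B_{t,i,q2^{i-1}}\}\cup\{B_{t'}:t'\ne t\}.\]
There are at most $DK$ groups. Each receives $h_0=q\lfloor h/(qK)\rfloor\gtrsim h$ check columns of its own, so $n_0\le Dh$ and $q$ divides $n_0$. For every check column, we append its unit row vector as a new row to every block of its group. This completes $W$.

The matrix has $N\lesssim h$ rows and $N'=n_0+Kh\le N$ columns, and each block has at least $h$ rows. Each row has at most one entry $1$, at most one entry $-1$, and zeros elsewhere. Hence $W$ is totally unimodular. Each column has at most one nonzero entry in each block, so $\|W\|_2\le\sqrt{2b}\lesssim1$.

Call a family of blocks \emph{admissible} if it meets every group exactly once, and call its union a \emph{state}. An admissible family consists of one block $B_t$ and, for that $t$, one block $B_{t,i,g_i}$ for each $i$. The size of the state is
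\[|S|=n_0+(t-1)h+\gamma,\qquad\gamma=g_1+\cdots+g_D\in\{0,q,\dots,h-q\}.\]
Every multiple of $q$ in $[3Dh,Kh]$ is therefore the size of exactly one state.

\begin{lemma}\label{lem:state}
For every state $S$, the square matrix $A_S=W_{S,[|S|]}$ satisfies $|\det A_S|=1$ and $\|A_S^{-1}\|_2\le D$. The entries of $A_S^{-1}$ are $0$ or $\pm1$.
\end{lemma}
\begin{proof}
The columns of $A_S$ are the check columns, the layers $1,\dots,t-1$, and the first $\gamma$ columns of layer $t$. The check rows and the other rows of $B_t$ form an identity summand. The remaining rows and columns split into chains, one for each integer $j$. Put $j_D=j$ and $j_{i-1}=j_i+g_i$, so that $j_0=j+\gamma$. Column $i$ of the chain is column $j_i$ of layer $t-i$, if this is a column of $A_S$. For $i\ge1$, row $i$ of the chain is $f_{t-i,j_i}-f_{t-i+1,j_{i-1}}$, which is present exactly when $j_i\le h$ and $j_{i-1}\ge1$.

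If $j\le0$, then all $j_i\le\gamma<h$. With $a$ the least index such that $j_a\le0$, the chain has the columns $0,\dots,a-1$ and the rows $1,\dots,a$. If $j\ge1$, then $j_0>\gamma$, and the rows and the columns are both indexed by the $i\ge1$ with $j_i\le h$. Every nonempty chain is thus a square bidiagonal matrix of order at most $D$, with entries $\pm1$ on its two diagonals. Its inverse is triangular with entries $0,\pm1$, and the claims follow.
\end{proof}

Let $G$ be the random matrix of Section~3 for these blocks. Put $U=GW$, and write $u(I)=|\det U_{I,[|I|]}|$ for a row set $I$.

\begin{lemma}\label{lem:gain}
There is a realisation of $G$ with the following property. If $r\in\mathcal R$ and $I$ maximises $u$ among the sets of size $r$, then $u(I)>0$, and $u(I\cup\{i\})\ge u(I)/(2q\eta)$ for some $i\notin I$.
\end{lemma}
\begin{proof}
Let $P_k$ consist of the rows $k+1,\dots,N'$ of the identity of order $N'$. For a state $S$ of size $k$, put $G_S=G_{S,S}$ and
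\[Q_S=\begin{bmatrix}U_{S,:}\\P_k\end{bmatrix}=\begin{bmatrix}G_SA_S&*\\0&\Id\end{bmatrix}.\]
By Lemma~\ref{lem:state}, $|\det Q_S|=1$ and $\|Q_S^{-1}\|_2\lesssim1$. For a block $B$ outside $S$, the two factors of $U_{B,:}Q_S^{-1}=G_B(W_{B,:}Q_S^{-1})$ are independent. There are only polynomially many states and entries. By \eqref{defG} and Lemmas~\ref{lem:flat} and~\ref{lem:minor}, we can thus fix a realisation and a number $\phi\lesssim h^{-1/2}$ such that \eqref{far} holds and, for all states,
\begin{align}
|(UQ_S^{-1})_{i,j}|&\le\phi&&(i\notin S),\label{out}\\
|(A_S^{-1}G_S^{-1})_{i,j}-\eta\lambda_B^{-1}(A_S^{-1})_{i,j}|&\le\phi&&(j\in B\subset S).\label{in}
\end{align}
Let $r\in\mathcal R$, and let $I$ be any row set of size $r$.

First suppose that $|I\triangle S|>\Delta$ for every state $S$. Put $x_B=|I\cap B|/|B|$, and let the random family $\mathcal F$ contain each block $B$ independently with probability $x_B$. We claim that $\mathcal F$ fails to be admissible with probability at least $\Delta/N$. This is clear if $\min\{x_B,1-x_B\}\ge\Delta/N$ for some $B$, because two admissible families cannot differ in $B$ alone. Otherwise, rounding the $x_B$ to $0$ or $1$ gives a family whose union differs from $I$ in at most $\Delta$ elements. That family is not admissible, and $\mathcal F$ equals it with probability at least $1-b\Delta/N\ge\Delta/N$. This proves the claim.

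Consequently some group fails to be met exactly once with a probability $\pi\ge\Delta/(NDK)$. Let $J$ be the random set of Lemma~\ref{lem:minor}. For each of the $h_0$ check columns of this group, the number of its rows which lie in $J$ differs from one with probability $\pi$, and these events are independent. All check columns lie in $[r]$, and each forms, together with its rows, a direct summand of $W$. Each such event thus contributes at least one to $\dft W_{J,[r]}$. As $h_0\pi\gtrsim\Delta$, \eqref{far} gives $u(I)\le h^{-q}$.

Next suppose that $|I\triangle S|\le\Delta$ for a state $S$ of size $k$. Put $m=|I\setminus S|$ and $l'=\max\{k-r,0\}$, so that $m+l'\le\Delta$. We have
\[u(I)=\left|\det\left(\begin{bmatrix}U_{I,:}\\P_r\end{bmatrix}Q_S^{-1}\right)\right|.\]
The rows shared with $Q_S$ become distinct unit vectors. Deleting them and their columns leaves a matrix of order $m+l'$. It has $m$ rows to which \eqref{out} applies. If $l'>0$, its other rows are the rows $r+1,\dots,k$ of $A_S^{-1}G_S^{-1}$, restricted to the columns $S\setminus I$. By \eqref{in} and Hadamard's inequality, $u(I)\le\Phi(m,l')$ with $\psi=2D\eta$. Since $q$ divides $k$, either $l'\ge l$ or $m\ge r-k\ge q-l$. Lemma~\ref{lem:count} now gives $u(I)=o(\eta^l)$ unless $I\subset S$ and $k=r+l$.

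Finally, let $S$ be the state of size $r+l$ and let $I\subset S$. The same calculation gives
\[u(I)=|\det T|,\qquad T=(A_S^{-1}G_S^{-1})_{\{r+1,\dots,r+l\},\,S\setminus I}.\]
The last $l$ rows of $A_S^{-1}$ have a nonzero integer minor of order $l$. By \eqref{in}, some $I\subset S$ thus has $u(I)\ge(1-o(1))\eta^l$. It follows that every maximiser is a subset of $S$. Expand its determinant $\det T$ along the first row. The $l<q$ entries are at most $2\eta$ in modulus by \eqref{in}, and the moduli of the cofactors are the numbers $u(I\cup\{i\})$ with $i\in S\setminus I$. One of these is therefore at least $u(I)/(2q\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
The upper bound is Corollary~\ref{cor:gen}. Let $\theta/2<\alpha<1/2$, take $U$ from Lemma~\ref{lem:gain}, and put $V=U_{:,[n]}$. This matrix has rank $n$, since there is a state of size $Kh\ge n$. For $\tau>0$ consider
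\[M=V\diag(\tau,\tau^2,\dots,\tau^n)V^T+\chi\,\tau^{n^2}\Id,\qquad\chi\in\{0,1\}.\]
It is positive semidefinite of rank $n$ if $\chi=0$, and positive definite if $\chi=1$. Keep $n$ fixed and let $\tau\to0$. For $|I|=|J|=r\le n$, the Cauchy--Binet formula gives
\[|\det M_{I,J}|=\tau^{r(r+1)/2}\big(u(I)u(J)+O(\tau)\big).\]
For small $\tau$, both index sets of any maximal volume submatrix therefore maximise $u$. For $r\in\mathcal R$, Lemma~\ref{lem:gain} and \eqref{schur} yield
\[\varepsilon_r\ge\tau^{r+1}\big((2q\eta)^{-2}-O(\tau)\big),\qquad\text{while}\qquad\sigma_{r+1}\le\tau^{r+1}\big(\|U\|_2^2+O(\tau)\big).\]
As $\|U\|_2\lesssim1$, a sufficiently small $\tau$ gives $\kappa_r\gtrsim h^{2\alpha}$, and hence $\kappa_r\ge n^\theta$, for all $r\in\mathcal R$. The limit follows from \eqref{share} on letting first $n\to\infty$, and then $q\to\infty$ and $\alpha\downarrow\theta/2$. For $q=2$, the set $\mathcal R$ consists of all odd integers in $[3Dh,n)$, which proves the last assertion.
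\end{proof}

The examples can be combined into one matrix which does not depend on $n$ or $\theta$.

\begin{corollary}
There is an infinite positive semidefinite matrix of finite trace for which $\kappa_r\ge r^{1-o(1)}$ along a set of ranks of natural density $1/2$.
\end{corollary}
\begin{proof}
Let $n_j=\lceil e^{\sqrt j}\rceil$ and $R_j=n_1+\cdots+n_j$. Then $n_j=o(R_j)$ and $R_j=n_j^{1+o(1)}$. If $\theta_j\uparrow1$ slowly enough, Theorem~\ref{thm:gen} provides positive semidefinite matrices $M_j$ of rank $n_j$ and trace one, with $\kappa_r(M_j)\ge n_j^{\theta_j}$ for all but $o(n_j)$ odd $r<n_j$. Put $M=\bigoplus_jc_jM_j$. We choose the decreasing numbers $0<c_j\le2^{-j}$ successively, each sufficiently small in terms of its predecessors and $M_1,\dots,M_j$.

The nonzero eigenvalues of the summands are then ordered by $j$. Moreover, a minor with $a$ rows in the summands $j,j+1,\dots$ has modulus at most $c_j^a$, by Hadamard's inequality. For $0\le r<n_j$, a maximal volume submatrix of order $R_{j-1}+r$ therefore takes $n_i$ rows from each summand $i<j$ and none from the summands $i>j$. In $M_j$ it takes a maximal volume submatrix of order $r$. Thus $\kappa_{R_{j-1}+r}(M)\ge\kappa_r(M_j)$, and the claim follows.
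\end{proof}

\section{Concluding Remarks}

The exponents in the bounds of Goreinov and Tyrtyshnikov and of de Hoog and Hegland cannot be lowered by discarding a sparse set of ranks, or any proportion below one half. For larger proportions, Theorems~\ref{thm:slow} and~\ref{thm:gen} give the exact gain. For instance, at least a third of the ranks below $n$ have $\kappa_r\le n^{1/2+o(1)}$ for every matrix, and $\kappa_r\le n^{1/4+o(1)}$ under \eqref{decay}. Neither exponent can be reduced.

Theorem~\ref{thm:prod} also shows that under \eqref{decay} a good rank is never far away. The inequality between the arithmetic and geometric means gives $E_t(\sigma_1^{-2},\dots,\sigma_n^{-2})\ge\binom nt(\sigma_1\cdots\sigma_n)^{-2t/n}$, and hence
\[\min_{n-t\le r<n}\varepsilon_r\le\sqrt{en/t}\;e^sC_2\,n^{-s}.\]
The freedom to lower the rank by a fixed percentage thus gives the same order of accuracy as the additional columns used in \cite{HH}.

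Three questions remain open. Our examples lose a factor $n^{o(1)}$, so they do not decide whether $\kappa_r\ge cr$ with a fixed $c>0$ can hold for a positive proportion of ranks. We have not determined the proportion for prescribed intermediate rates of decay, such as $\sigma_k=\exp(-\sqrt k)$. Finally, the upper bounds use global maximality of the volume, and they do not cover the locally maximal submatrices found by exchange algorithms.

\end{document}
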